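\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title[Phase Retrieval in Several Variables]{Phase Retrieval from 4{\it N}--4 Measurements\\ in Several Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that every complex array with $N$ entries, in any number of dimensions, is determined up to global phase by $4N-4$ magnitudes of masked discrete Fourier transforms. There is no oversampling, and the number of masks is an absolute constant. When complete transforms are recorded, five masks suffice in every dimension. In dimension two, four masks suffice, which is optimal for $N\ge 9$.
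\end{abstract}

\maketitle

\section{Introduction}
In phase retrieval one has to identify a vector in $\C^N$, up to a unimodular factor, from the moduli of finitely many linear measurements. In diffraction imaging the vector is an array in two or three dimensions. It is multiplied entrywise by a few masks, and one observes the moduli of the discrete Fourier transforms (DFT) of the products. This leads to two questions:
\begin{itemize}
\item[(a)] How many of these moduli are needed to determine {\em every} array?
\item[(b)] How many masks are needed when all the moduli are recorded?
\end{itemize}

For unstructured measurements much is known. Improving on \cite{bce}, it was shown in \cite{cehv} that $4N-4$ generic measurements suffice, and that this number is minimal when $N=2^k+1$. For every $N$, at least $4N-2\alpha-3$ are necessary, where $\alpha$ is the binary digit sum of $N-1$, see \cite{hmw}. Systems of $4N-5$ measurements exist for $N=4$ and $N=6$ \cite{v,k}.

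Structured systems of size $4N-4$ go back to Bodmann and Hammen \cite{bh}. The result closest to ours is due to Philipp \cite{p} (see also \cite{jr}): a polynomial $p$ in one variable of degree less than $N$ is determined by $|p|$ at $2N-1$ points and $|p'|$ at $2N-3$ points of the unit circle. If the points are $2N$-th roots of unity, these are $4N-4$ magnitudes of the $N$-point DFT with four masks. By the Chinese remainder theorem, this also covers arrays with pairwise coprime side lengths.

It does not cover a square image. Philipp's proof begins by interpolating $|p|^2$, which in $d$ variables has up to $2^dN$ coefficients, and reducing to one variable by a substitution moves the sample points off the DFT grid. The multidimensional uniqueness theorems in \cite{f} use oversampled data. Without oversampling, $O(\log N)$ masks were constructed in \cite{bcm} for all one-dimensional signals. A fixed signal can be recovered by convex programming from $O(\log N)$ random masks \cite{hl}, which improves on \cite{cls}. We know of no earlier bound on the number of masks that is independent of both the size and the dimension of the array.

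Here we obtain Philipp's count $4N-4$ on every DFT grid. Let $N=N_1\cdots N_d\ge2$ and
$$
I:=\prod_{i=1}^d\{0,\ldots,N_i-1\},\qquad
\Gamma:=\{w\in\C^d : w_1^{N_1}=\ldots=w_d^{N_d}=1\}.
$$
Products of vectors are taken entrywise. Thus $\Gamma$ is a group, and every finite abelian group arises in this way. An array $x\in\C^I$ defines the polynomial $\hat x(w):=\sum_{l\in I}x_lw^l$, whose restriction to $\Gamma$ is the DFT of $x$.

We call masks $a_1,\ldots,a_q\in\C^I$ {\em generic} if the real and imaginary parts of their entries are algebraically independent over $\Q$. Almost all masks are generic. By the Lindemann--Weierstrass theorem one may use the numbers $e^{\sqrt2},e^{\sqrt3},e^{\sqrt5},\ldots$, with primes under the roots. Our answer to (a) reads as follows.

\begin{thm}\label{t:main}
Let $S_1,\ldots,S_q\subset\Gamma$ satisfy
\begin{equation}\label{e:sets}
\sum_{j=1}^q|S_j|=4N-4,\qquad
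\sum_{j=1}^q|S_j\cap\omega S_j|\le\frac{4N-4}{6}\quad\text{for all }\omega\in\Gamma\setminus\{1\},
\end{equation}
and let $a_1,\ldots,a_q$ be generic masks. Then the $4N-4$ numbers
\begin{equation}\label{e:data}
|\wh{a_jx}(w)|,\qquad w\in S_j,\quad j=1,\ldots,q,
\end{equation}
determine every $x\in\C^I$ up to global phase. Sets satisfying \eqref{e:sets} exist with $q=120$ for every grid, and with $q=25$ whenever $N$ exceeds an absolute constant.
\end{thm}

By the lower bounds above, the number $4N-4$ is minimal if $N=2^k+1$, and always within $O(\log N)$ of the minimum. The second theorem answers (b) for images, and to within one mask in general.

\begin{thm}\label{t:full}
Let $S_1=\ldots=S_q=\Gamma$. For generic masks, the numbers \eqref{e:data} determine every $x\in\C^I$ up to global phase in each of the following cases:
\begin{itemize}
\item[(i)] $q=5$;
\item[(ii)] $q=4$, and $\Gamma$ is generated by two elements (for instance, $d\le2$).
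\end{itemize}
If $N\ge9$, no three masks have this property.
\end{thm}

Some property of the DFT has to enter the proofs. Suppose it is replaced by a Cauchy matrix $(1/(s_k-t_l))$ with $2N$ distinct real nodes, and let $q\le N-2$. Choose $v$ with at least two nonzero entries and $\sum_la_j(l)v_l=0$ for all $j$. Then the two independent vectors $((t_l\pm i)v_l)_l$ produce the same data.

Unlike \cite{p}, we need generic masks and give no reconstruction algorithm. We do not lower the count for $d=1$, and we do not know whether four masks suffice on every grid.

Theorem \ref{t:main} is proved in Section \ref{s:main}. Section \ref{s:full} builds on the same estimates and contains the proof of Theorem \ref{t:full}.

\section{Proof of Theorem \ref{t:main}}\label{s:main}
We count dimensions, as in \cite{bce,cehv}, but phrase the count in terms of transcendence degrees. For tuples $y,z$ of complex numbers, let $h(y)$ be the transcendence degree of $\ol\Q(y)$ over $\ol\Q$, and put $h(y\,|\,z):=h(y,z)-h(z)$. If $y$ lies in an algebraic set of dimension $k$ defined over $\ol\Q(z)$, then $h(y\,|\,z)\le k$. For $R\subset I$ we regard $\C^R$ as a subspace of $\C^I$.

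We start with three lemmas. The first is a form of the uncertainty principle in \cite{ds}.

\begin{lem}\label{l:rank}
For $R\subset I$ and $Z\subset\Gamma$, the matrix $(w^l)_{w\in Z,\,l\in R}$ has rank at least $|R||Z|/N$. Equivalently, the vectors $v\in\C^R$ with $\hat v|_Z=0$ form a space of dimension at most $|R|(1-|Z|/N)$.
\end{lem}
\begin{proof}
The squared singular values add up to $|R||Z|$, and each is at most $N$.
\end{proof}

\begin{lem}\label{l:zeros}
If the masks are generic and $x\ne0$, then $\wh{a_jx}(w)=0$ for at most $N-1$ pairs $(j,w)$ with $w\in\Gamma$.
\end{lem}
\begin{proof}
Let $x$ have $n$ nonzero entries, and let $Z_j\subset\Gamma$ be the zero set of $\wh{a_jx}$. Rescale $x$ so that one entry is transcendental over the field generated by the masks. The vectors $a_jx$ determine the ratios $a_j/a_1$ on the support of $x$. Hence, by Lemma \ref{l:rank},
$$
(q-1)n+1\le h(a_1x,\ldots,a_qx)\le\sum_jn(1-|Z_j|/N),
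$$
and so $\sum_j|Z_j|<N$.
\end{proof}

The third lemma is a version of the radial isotropic position of Barthe \cite{b} and Forster \cite{fo}. For a positive rational $\sigma$, call a finite family in $\C^k$ {\em $\sigma$-spread} if every subspace $L$ contains at most $\sigma\dim L$ of its members. By $P_\tau$ we denote the orthogonal projection onto $\C\tau$.

\begin{lem}\label{l:metric}
If $(\tau_l)$ is $\sigma$-spread and $\varepsilon>0$, then $\sum_lP_{g\tau_l}\le(\sigma+\varepsilon)\operatorname{Id}$ for some invertible matrix $g$.
\end{lem}
\begin{proof}
By repeating all vectors equally often we may assume that $\sigma$ is an integer. The Rado--Horn theorem \cite{h} states that a $\sigma$-spread family then splits into $\sigma$ linearly independent families. Complete each of them to a basis, and put $\psi(g):=\sum\log\|g\tau\|^2$, summed over all $\sigma k$ vectors. By Hadamard's inequality, $\psi$ is bounded below on $SL_k(\C)$.

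Let $X$ be Hermitian and traceless with $\|X\|\le1$. The function $s\mapsto\psi(e^{sX/2}g)$ has derivative $\tr(X\sum P_{g\tau})$ at $0$, and its second derivative is at most $\sigma k$ everywhere. So the traceless part of $\sum P_{g\tau}$ tends to zero as $\psi(g)$ tends to its infimum. Since the trace is $\sigma k$, the sum tends to $\sigma\operatorname{Id}$. Now discard the added vectors.
\end{proof}

The following setting is used for both Theorem \ref{t:main} and Theorem \ref{t:full}\,(i). Let the masks be generic, and let $S_j\subset\Gamma$ be any sets with $\sum_j|S_j|\ge N$. {\em Suppose that $x$ and $y$ have the same data \eqref{e:data} but do not agree up to phase.}

By Lemma \ref{l:zeros}, $x$ and $y$ are linearly independent. So are $\xi:=x+y$ and $\eta:=i(x-y)$, and
\begin{equation}\label{e:real}
\wh{a_j\eta}(w)\,\ol{\wh{a_j\xi}(w)}\in\R\qquad\text{for }w\in S_j.
\end{equation}
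Choose real numbers $s_0,\ldots,s_4$ which are algebraically independent over the field generated by the masks, $\xi$, $\eta$ and their conjugates. Replace $(\xi,\eta)$ by
$$
(1+is_0)\,(s_1\xi+s_2\eta,\;s_3\xi+s_4\eta).
$$
This preserves \eqref{e:real} and linear independence. For the new pair, $\xi_l=0$ implies $\eta_l=0$, and $\wh{a_j\xi}(w)=0$ implies $\wh{a_j\eta}(w)=0$. The $s_i$ can be recovered from the old pair, the new pair and their conjugates. Hence $h(\xi,\eta,\bar\xi,\bar\eta\,|\,a,\bar a)\ge5$, where $a=(a_1,\ldots,a_q)$.

Let $R$ be the support of $\xi$, and put
$$
n:=|R|,\qquad \rho:=\eta/\xi\in\C^R,\qquad u_j:=a_j\xi,\qquad t:=h(\rho),\qquad t':=h(\rho\,|\,\bar\rho).
$$
Let $\nu$ be the largest number of equal entries of $\rho$. Then $\nu<n$ and
\begin{equation}\label{e:t}
t'\le t\le n-\nu+1.
\end{equation}
The number of conditions imposed by the $j$-th mask is measured by
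$$
c_j:=2n-h(u_j,\bar u_j\,|\,\rho,\bar\rho).
$$
The field generated by $\rho$, the $u_j$ and their conjugates contains the ratios $a_j/a_1$ on $R$ and their conjugates. Its transcendence degree is therefore at least $2n(q-1)+5$. It is also at most $t+t'+\sum_j(2n-c_j)$. Thus
\begin{equation}\label{e:count}
c:=\sum_jc_j\le2n+t+t'-5.
\end{equation}
This is the inequality we shall contradict.

Let $A_j:=\{w\in S_j:\hat u_j(w)\ne0\}$. By \eqref{e:real}, the function $\lambda_j:=\wh{\rho u_j}/\hat u_j$ on $A_j$ is real. The vector $u_j$ belongs to the space
$$
K_j:=\{v\in\C^R:\ \wh{\rho v}=\lambda_j\hat v\text{ on }A_j,\quad \wh{\rho v}=\hat v=0\text{ on }S_j\setminus A_j\}.
$$
Finally, we set
$$
r_j:=n-\dim K_j,\qquad \mu_j:=|S_j|/N,\qquad r:=\sum_jr_j,\qquad \mu:=\sum_j\mu_j.
$$
The next lemma reduces the problem to an estimate of the ranks $r_j$.

\begin{lem}\label{l:special}
We have $c\ge(1-t'/n)\,r+t'\mu$.
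\end{lem}
\begin{proof}
Fix $j$ and put $k:=h(u_j\,|\,\rho,\bar\rho)$. As $\lambda_j$ is real, $\ol{K_j}$ is defined over $\ol\Q(\bar\rho,\lambda_j)\subset\ol\Q(\rho,\bar\rho,u_j)$. It contains $\bar u_j$, whence $c_j\ge r_j+n-k$. So it is enough to show that
\begin{equation}\label{e:k}
n-k\ge t'(\mu_j-r_j/n).
\end{equation}

Let $Y$ be the set of pairs $(f,g)\in\C^R\times\C^R$ for which the matrix
$$
M(f,g):=\Big(\big(\hat g(w)-\bar\rho_l\hat f(w)\big)\,\bar w^l\Big)_{w\in S_j,\;l\in R}
$$
has rank at most $r_j$. This is an algebraic cone defined over $\ol\Q(\bar\rho)$. Since $\lambda_j$ is real, $M(u_j,\rho u_j)$ annihilates $\ol{K_j}$. Therefore the cone $\{f:(f,\rho f)\in Y\}$ contains $u_j$ and has dimension at least $k$.

Choose $R'\subset R$ with $|R'|=t'$ such that the $\rho_l$, $l\in R'$, are algebraically independent over $\ol\Q(\bar\rho)$. For $\phi\in\C^{R'}$ consider the cone
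$$
Y_\phi:=\{f\in\C^{R'}:(f,\phi f)\in Y\}.
$$
For $\phi=\rho|_{R'}$ it is cut out of the previous cone by $n-t'$ linear equations, so that
\begin{equation}\label{e:fibre}
\dim Y_\phi\ge k-n+t'.
\end{equation}
By semicontinuity of fibre dimension, the $\phi$ satisfying \eqref{e:fibre} form an algebraic set defined over $\ol\Q(\bar\rho)$. This set contains a point with algebraically independent coordinates. Hence \eqref{e:fibre} holds for every $\phi$.

Now take for $\phi$ a constant different from all $\bar\rho_l$. Let $f\in Y_\phi$, and let $Z$ be the zero set of $\hat f$ in $S_j$. The entries of $M(f,\phi f)$ are $\hat f(w)\,\bar w^l(\phi-\bar\rho_l)$. Lemma \ref{l:rank} gives $r_j\ge n|S_j\setminus Z|/N$, that is, $|Z|/N\ge\mu_j-r_j/n$. By the same lemma, $Y_\phi$ lies in a finite union of subspaces of dimension at most $t'(1-\mu_j+r_j/n)$. Together with \eqref{e:fibre} this proves \eqref{e:k}.
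\end{proof}

\begin{lem}\label{l:level}
If $\nu\ge n/2$, then $r\ge\mu\nu-(1-1/N)(2\nu-n)$.
\end{lem}
\begin{proof}
Let $\rho$ take the value $\gamma$ exactly $\nu$ times. Let $Z_j$ be the zero set in $S_j$ of the transform of $(\rho-\gamma)u_j$, and put $z_j:=|Z_j|/N$. Lemma \ref{l:zeros}, applied to $(\rho-\gamma)\xi\neq0$, gives $\sum_jz_j\le1-1/N$.

Consider the map $v\mapsto(\rho-\gamma)v$ on $K_j$. Vectors in its range are supported on a fixed set of $n-\nu$ indices, and their transforms vanish on $Z_j$. Vectors in its kernel are supported on the other $\nu$ indices, and their transforms vanish on $S_j\setminus Z_j$. By Lemma \ref{l:rank},
$$
r_j\ge(n-\nu)z_j+\nu(\mu_j-z_j).
$$
Summation over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{t:main}}]
Put $m:=4N-4$ and assume that uniqueness fails, so that the above applies with $\mu=4(1-1/N)$. We claim that
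\begin{equation}\label{e:claim}
r\ge(1-1/N)(3n-\nu).
\end{equation}
For $\nu\ge2n/3$ this follows from Lemma \ref{l:level}, which gives $r\ge(1-1/N)(n+2\nu)$.

Let $\nu<2n/3$ and put $n':=\min\{n,2(n-\nu)\}$. By deleting occurrences of the most frequent value if necessary, we find $R'\subset R$ with $|R'|=n'$ on which $\rho$ takes no value more than $n'/2$ times. The vectors $(1,\rho_l)^T$, $l\in R'$, are then $n'/2$-spread. Take $g$ from Lemma \ref{l:metric}, and let $\tau_l$ be the normalization of $g(1,\rho_l)^T$. For $w\in S_j$ choose a unit vector $e_{j,w}$ orthogonal to $g(\hat u_j(w),\wh{\rho u_j}(w))^T$.

The $S_j\times R$ matrix with entries $w^le_{j,w}^*\,g(1,\rho_l)^T$ annihilates $K_j$. Hence
$$
M_j:=N^{-1/2}\big(w^l\,e_{j,w}^*\tau_l\big)_{w\in S_j,\;l\in R'}
$$
has rank at most $r_j$. Let $\varepsilon\to0$ in Lemma \ref{l:metric} and pass to limits of the unit vectors along a subsequence. The rank bounds persist, and in the limit $\sum_{l\in R'}P_{\tau_l}=\frac{n'}2\operatorname{Id}$.

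Put $\theta:=n'/N$ and $Q(\omega):=\frac1N\sum_{l\in R'}\omega^lP_{\tau_l}$. Then $Q(1)=\frac\theta2\operatorname{Id}$, and Parseval's identity for the Frobenius norm gives
$$
\sum_{\omega\ne1}\|Q(\omega)\|_F^2=\theta-\frac{\theta^2}2 .
$$
Let $B$ be the direct sum of the matrices $M_jM_j^*$. The entries of its $j$-th block are $e_{j,w}^*Q(w/w')e_{j,w'}$. By \eqref{e:sets},
$$
\tr B=\frac{m\theta}2,\qquad
\tr B^2\le\frac{m\theta^2}4+\frac m6\Big(\theta-\frac{\theta^2}2\Big)=\frac m6\,\theta(1+\theta).
$$
With $s:=n'/n\ge\theta$, the Cauchy--Schwarz inequality yields
$$
r\ge\operatorname{rank}B\ge\frac{(\tr B)^2}{\tr B^2}\ge\frac{3m\theta}{2(1+\theta)}\ge\Big(1-\frac1N\Big)\,n\,\frac{6s}{1+s}.
$$
If $s=1$, this implies \eqref{e:claim}. Otherwise $2/3<s<1$ and $3n-\nu=n(2+s/2)$. The concave function $6s/(1+s)$ exceeds $2+s/2$ at $s=2/3$ and at $s=1$, so \eqref{e:claim} holds again.

From \eqref{e:claim} and \eqref{e:t} we get $r\ge3n-\nu-3\ge2n+t-4$. Moreover, $\mu n\ge4n-4\ge3n+t-4$. Lemma \ref{l:special} now gives
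$$
c\ge\Big(1-\frac{t'}n\Big)(2n+t-4)+\frac{t'}n(3n+t-4)=2n+t+t'-4,
$$
contrary to \eqref{e:count}.

It remains to find the sets. Choose $m$ of the $qN$ pairs $(j,w)$ uniformly at random, and let $X_\omega$ be the second sum in \eqref{e:sets}. It is a sum of indicators of the events that $(j,w)$ and $(j,\omega w)$ are both chosen, and $\mathbb EX_\omega\le4m/q$. Indicators involving disjoint pairs have nonpositive covariance. If $\omega^2=1$, each indicator occurs twice. Otherwise each event overlaps two others, and these have conditional probability at most $4/q$. In both cases $\operatorname{Var}X_\omega\le2\,\mathbb EX_\omega$ for $q\ge8$. For $q=120$, Chebyshev's inequality gives
$$
\sum_{\omega\ne1}\mathbb P\Big(X_\omega>\frac m6\Big)\le\frac m4\cdot\frac{m/15}{(2m/15)^2}=\frac{15}{16}<1.
$$
For $q=25$ we have $\mathbb EX_\omega\le m/6-m/150$. Exchanging one chosen pair changes $X_\omega$ by at most $2$. By Azuma's inequality each of the $m/4$ probabilities is exponentially small in $m$, so their sum is less than one for large $N$.
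\end{proof}

\section{Complete Diffraction Patterns}\label{s:full}
From now on $S_j=\Gamma$ for all $j$. The second condition in \eqref{e:sets} is no longer available, and three further lemmas take its place. The first extends Lemma \ref{l:rank} to vector-valued arrays.

\begin{lem}\label{l:trace}
Let $(\tau_l)_{l\in R}$ be $\sigma$-spread in $\C^k$, where $|R|=n$, and let $L_w\subset\C^k$, $w\in\Gamma$, be subspaces. The vectors $v\in\C^R$ with $\sum_lv_lw^l\tau_l\in L_w$ for all $w$ form a space of dimension at most
$$
\frac1N\sum_{w\in\Gamma}\min\{n,\sigma\dim L_w\}.
$$
\end{lem}
\begin{proof}
By Lemma \ref{l:metric} we may assume that $\sum_lP_{\tau_l}\le(\sigma+\varepsilon)\operatorname{Id}$. In the space of $\C^k$-valued arrays, let $\Pi$ be the orthogonal projection onto the arrays $(v_l\tau_l)$ with $v\in\C^R$. Let $\Pi'$ be the orthogonal projection onto the arrays whose transform at each $w$ lies in $L_w$. The intersection of their ranges has dimension at most
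$$
\tr(\Pi\Pi')=\frac1N\sum_w\tr\Big(P_{L_w}\sum_lP_{\tau_l}\Big)\le\frac1N\sum_w\min\{n,(\sigma+\varepsilon)\dim L_w\},
$$
where $P_{L_w}$ projects onto $L_w$. Let $\varepsilon\to0$.
\end{proof}

For the next two lemmas we return to the setting of Section \ref{s:main}. We fix $j$ and write $u,A,\lambda,K$ for $u_j,A_j,\lambda_j,K_j$. Put $b_w:=(w^l)_{l\in R}$, so that $\hat v(w)=b_w\cdot v$. Annihilators in $\C^R$ refer to this bilinear pairing.

The bound in the following lemma is modelled on Lov\'asz's formula for independent lines \cite{l}. Step 1 of its proof is Kneser's theorem for codes \cite{mz}, which we prove by the ear argument of \cite{lp}.

\begin{lem}\label{l:blocks}
There are a subspace $U\subset\C^R$ containing all $b_w$ with $w\notin A$, and a partition of $A$ into sets $E_i$, such that
$$
c_j\ge2\dim U+\sum_i(m_i-1).
$$
Here $B_i:=\operatorname{span}\{b_w:w\in E_i\}$ and $m_i:=\dim\big((B_i+\rho B_i+U)/U\big)\ge1$.
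\end{lem}
\begin{proof}
Let $\mathcal D$ be the complex vector space of derivations of the field $\C$ which vanish on $\ol\Q(\rho)$. They act on vectors entrywise. Put
$$
T:=\{D\lambda:D\in\mathcal D\},\qquad C:=\{\hat v|_A:v\in K\},
$$
and let $TC\subset\C^A$ be the span of the products of their elements. We have $\dim T=h(\lambda\,|\,\rho)$. Since $u\in K$ and $\bar u\in\ol K$, it follows that
\begin{equation}\label{e:cj}
c_j\ge2n-\dim T-2\dim K.
\end{equation}
For $E\subset A$, let $\alpha(E),\beta(E),\gamma(E)$ be the dimensions of the restrictions of $T,C,TC$ to $E$, and put $\varphi:=\alpha+\beta-1$. As $\hat u$ has no zero in $A$, we have $\varphi=\gamma$ on singletons.

{\em Step 1. Every nonempty $E\subset A$ has a partition on which the values of $\varphi$ add up to at most $\gamma(E)$.}
Let $E'\subset E$ be a maximal nonempty set with $\varphi(E')\le\gamma(E')$. By induction it suffices to show that $\gamma(E)=\gamma(E')+\gamma(E\setminus E')$.

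If this fails, there is a nonzero functional $f\mapsto\sum_{w\in O}\kappa_wf(w)$ on $TC$, with $O\subset E\setminus E'$, which is also a combination of evaluations at points of $E'$. Take $O$ minimal. Then all $\kappa_w$ are nonzero and $\gamma(E'\cup O)=\gamma(E')+|O|-1$.

Let $T_0$ and $C_0$ consist of the restrictions to $O$ of those elements of $T$ and $C$ which vanish on $E'$. For the nondegenerate form $\sum\kappa_wf(w)g(w)$ on $\C^O$ we have $T_0\perp C|_O$ and $T|_O\perp C_0$, but $T|_O\not\perp C|_O$. Therefore $C_0\subsetneq C|_O\subset T_0^\perp$, and
$$
\varphi(E'\cup O)=\varphi(E')+\dim T_0+\dim C_0\le\gamma(E')+|O|-1.
$$
This contradicts the maximality of $E'$.

{\em Step 2. The partition.}
Among the partitions of $A$ minimizing $\sum_i\varphi(E_i)$, choose one with the fewest parts. Write $\alpha_i,\beta_i,\gamma_i$ for the values at $E_i$, and $E_J:=\bigcup_{i\in J}E_i$. Step 1 and minimality give $\gamma_i\ge\alpha_i+\beta_i-1$. Merging parts strictly increases the sum, so
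\begin{equation}\label{e:merge}
\sum_{i\in J}(\alpha_i+\beta_i)-\alpha(E_J)-\beta(E_J)\le|J|-2\qquad\text{if }|J|\ge2.
\end{equation}
Let $C^i$ consist of the elements of $C$ vanishing on $E_i$. We claim that
\begin{equation}\label{e:split}
TC^i=\bigoplus_{k\ne i}(TC)|_{E_k}.
\end{equation}
Otherwise a nonzero functional on the right side annihilates $TC^i$. Let $J$ index its nonzero components. It induces a block diagonal bilinear form of rank at least $|J|$ on $\bigoplus_{k\in J}T|_{E_k}\times\bigoplus_{k\in J}C|_{E_k}$. This form vanishes on $T|_{E_J}\times C^i|_{E_J}$, so the codimensions of these two subspaces add up to at least $|J|$. However,
$$
\dim T|_{E_J}\ge\alpha(E_{J\cup\{i\}})-\alpha_i,\qquad
\dim C^i|_{E_J}=\beta(E_{J\cup\{i\}})-\beta_i.
$$
By \eqref{e:merge} for $J\cup\{i\}$, the codimensions add up to at most $|J|-1$. This proves \eqref{e:split}. In particular, $\dim TC=\sum_i\gamma_i$.

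{\em Step 3. The subspace.}
Let $W$ be spanned by $K$ and all $Dv$ with $v\in K$, $D\in\mathcal D$, and put $U:=W^\perp$. Differentiating the equations of $K$, we see that $b_w,\rho b_w\in U$ for $w\notin A$, and that
$$
\wh{\rho\,Dv}-\lambda\wh{Dv}=(D\lambda)\,\hat v\quad\text{on }A,\qquad v\in K.
$$
Hence the map $v\mapsto(\wh{\rho v}-\lambda\hat v)|_A$ on $W$ has kernel $K$ and range $TC$. Thus $\dim W=\dim K+\sum_i\gamma_i$.

Apply the same construction to $\{v\in K:\hat v|_{E_i}=0\}$ in place of $K$. It gives a subspace of $W$ which is annihilated by $B_i+\rho B_i$. By \eqref{e:split} its dimension is at least $\dim K-\beta_i+\sum_{k\ne i}\gamma_k$. Therefore $m_i\le\beta_i+\gamma_i$, while $m_i\ge1$ because $u\in W$. We conclude that
$$
2\dim W-\sum_i(m_i-1)\ge2\dim K+\sum_i(\gamma_i-\beta_i+1)\ge2\dim K+\sum_i\alpha_i.
$$
Since $\sum_i\alpha_i\ge\dim T$, the lemma follows from \eqref{e:cj}.
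\end{proof}

\begin{lem}\label{l:third}
We have $c_j\ge\min\{2n/3,\,t-1\}$.
\end{lem}
\begin{proof}
Choose $t$ algebraically independent entries of $\rho$, and a derivation $D$ of $\C$ with $D\rho_l=\rho_l^2$ for these entries. Put $\tau_l:=(1,\rho_l,D\rho_l)$ for $l\in R$. By Vandermonde's determinant, a subspace of dimension $k\in\{1,2\}$ contains at most $k+n-t$ of the $\tau_l$. So the family is $\sigma$-spread with
$$
\sigma:=\max\{n/3,\;n-t+1\}.
$$

Take $U$ and the $E_i$ from Lemma \ref{l:blocks}, and put $\delta:=\dim U$. Call $E_i$ {\em closed} if $\rho B_i\subset B_i+U$. Let $f'$ and $f$ be the sums of $m_i-1$ over the closed parts and over the other parts, respectively. Then $c_j\ge2\delta+f+f'$.

Let $\Gamma_0$ consist of the points of $\Gamma$ lying in no closed part, and put
$$
\mu_0:=|\Gamma_0|/N,\qquad B_0:=\operatorname{span}\{b_w:w\in\Gamma_0\},\qquad g:=\dim(B_0\cap U).
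$$
If $E_i$ is not closed, then $\dim(B_i+U)\le\delta+m_i-1$. Hence $\dim(B_0+U)\le\delta+f$, and Lemma \ref{l:rank} gives
\begin{equation}\label{e:fg}
f+g\ge\dim B_0\ge\mu_0n.
\end{equation}

Let $U_1$ be the span of $U\cup DU$, and put $U_2:=U_1+B_0$. A basis of $U$ and its derivatives span $U_1$, so $\dim U_1\le2\delta$. Since $Db_w=0$, the spaces $B_0$ and $B_i$ are invariant under $D$. Using a basis of $U$ which extends one of $B_0\cap U$, we get $\dim U_2\le2\delta+f-g$.

If $w$ lies in a closed part $E_i$, we apply $D$ to $\rho b_w\in B_i+U$ and obtain $(D\rho)b_w\in B_i+U_1$. So for $k=1,2$, all the forms $b_w,\rho b_w,(D\rho)b_w$ with $w\in E_i$ together have rank at most $m_i$ on $U_k^\perp$. At most $m_i-1$ linear equations reduce this rank to at most one. Imposing them for all closed parts, we obtain subspaces $V_k\subset U_k^\perp$ with
$$
\dim V_1\ge n-c_j+f,\qquad\dim V_2\ge n-c_j+g.
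$$
For $w\notin\Gamma_0$, the vectors $\sum_lv_lw^l\tau_l$ with $v\in V_k$ lie on a line. For $w\in\Gamma_0$ and $v\in V_2$, their first coordinate vanishes. Lemma \ref{l:trace} therefore gives
$$
\dim V_1\le(1-\mu_0)\sigma+\mu_0n,\qquad\dim V_2\le(1-\mu_0)\sigma+2\mu_0\sigma.
$$
Adding these and using \eqref{e:fg}, we find $c_j\ge n-\sigma$, as claimed.
\end{proof}

Part (ii) of Theorem \ref{t:full} needs a different argument, which embeds $\Gamma$ in an elliptic curve. The passage to complex matrices of rank two is taken from \cite{bcmn,cehv}. The final step adapts the two-line argument of Jaming \cite{j}, also used in \cite{bh}, with a translation in place of a rotation.

\begin{proof}[Proof of Theorem {\rm\ref{t:full}}]
(i) Assume that uniqueness fails, so that the setting of Section \ref{s:main} applies with $\mu=5$. If $\nu\le n/2$, then Lemma \ref{l:trace} with $\tau_l=(1,\rho_l)$ gives $\dim K_j\le n/2$. If $\nu>n/2$, then Lemma \ref{l:level} gives $r\ge n+3\nu$. In both cases $r\ge5n/2$, and by Lemma \ref{l:special},
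$$
c\ge\tfrac52(n+t').
$$
For $t\le n/2+4$ this already contradicts \eqref{e:count}. For $t>n/2+4$ we combine it with Lemma \ref{l:third}:
$$
c=\tfrac25c+\tfrac35c\ge n+t'+\min\{2n,3t-3\}\ge2n+t+t'.
$$
This contradicts \eqref{e:count} as well.

(ii) For $a_j,a_j'\in\C^I$, $j=1,\ldots,4$, consider the equations
\begin{equation}\label{e:H}
\sum_{k,l\in I}H_{kl}\,a_j(k)\,a_j'(l)\,w^k\bar w^l=0,\qquad w\in\Gamma,\quad j=1,\ldots,4.
\end{equation}
If $x$ and $y$ have the same data, then $H=xx^*-yy^*$ solves \eqref{e:H} with $a'=\bar a$. By projective elimination, the pairs $(a,a')$ admitting a solution of rank one or two form an algebraic set defined over $\ol\Q$. For generic masks the entries of $(a,\bar a)$ are algebraically independent. It is therefore enough to exhibit one pair $(a,a')$ outside this set.

As $\Gamma$ has two generators, there is an injective homomorphism $w\mapsto[w]$ into a complex elliptic curve. Let $L$ be the space of meromorphic functions on the curve with at most simple poles at the points $[w]$ and no other poles. Residues identify $L/\C$ with the functions on $\Gamma$ of sum zero. So every character of $\Gamma$ occurs exactly once in the translation action on $L$. Thus $L$ has bases $(f_l)_{l\in I}$ and $(g_l)_{l\in I}$ with
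$$
f_l(z+[w])=w^lf_l(z),\qquad g_l(z+[w])=\bar w^lg_l(z).
$$
Fix a point $\zeta$ of infinite order. Let $(z_j,z_j')$, $j=1,\ldots,4$, be the pairs
$$
(\zeta,\zeta),\quad(2\zeta,2\zeta),\quad(\zeta,2\zeta),\quad(2\zeta,3\zeta),
$$
and put $a_j(l):=f_l(z_j)$ and $a_j'(l):=g_l(z_j')$. With $\Phi(z,z'):=\sum H_{kl}f_k(z)g_l(z')$, the equations \eqref{e:H} become $\Phi(z_j+[w],z_j'+[w])=0$.

Let $e\in\{0,\zeta\}$. The polar divisor of $z\mapsto\Phi(z,z+e)$ is bounded by the sum of the $2N$ points $[w]$ and $[w]-e$. The function vanishes at the $2N$ distinct points $\zeta+[w]$ and $2\zeta+[w]$. If it were not identically zero, Abel's theorem would give $N(3\zeta+e)=0$, which is false. Hence
$$
\Phi(z,z)\equiv0\equiv\Phi(z,z+\zeta).
$$
If $H$ had rank one, $\Phi(z,z)$ would be a product of two nonzero functions. If $H$ had rank two, then
$$
\Phi(z,z')=F_1(z)G_1(z')-F_2(z)G_2(z')
$$
with linearly independent $F_1,F_2$ and linearly independent $G_1,G_2$. The nonconstant function $G:=G_1/G_2$ would satisfy $G(z)=F_2(z)/F_1(z)=G(z+\zeta)$, and so take a value infinitely often. Both cases are impossible, which proves (ii).

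Finally, three masks provide $3N$ measurements. For $N\ge9$ this is less than the lower bound $4N-2\alpha-3$ from \cite{hmw}.
\end{proof}

\end{document}
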